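# Total Variation Based Interior Tomography with Edges of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) minimization recovers a piecewise constant region of interest (ROI) exactly from the line integrals through it. Real edges have a positive width ε, and we ask how large the error is then. We consider noise-free data, a centered ROI of radius $a$ in the unit disk, TV measured on the ROI, and an a priori bound on the image values. Suppose that the edges are disjoint smooth closed curves without straight pieces, lie inside the ROI, and are blurred monotonically. We prove that the TV of the error is $\exp(-(\pi^2/2+o(1))/(W\varepsilon))$, where $W\varepsilon$ is an effective width of the edges in an explicit hyperbolic metric. Among the images that fit the data with no more TV than the truth, the worst $L^2$ error is $\exp(-(\pi\arcsin a+o(1))/(W\varepsilon))$. If the edges instead cross the ROI boundary transversally, at least once obliquely, the TV of the error is of order $\varepsilon^2$ up to logarithms. We also give an error bound for general images of bounded variation.

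## Keywords

Computed tomography (CT); interior tomography; total variation; blurred edges; Logan's phenomenon; hyperbolic metric

## I. Introduction

The integrals over the lines that meet an ROI do not determine the image there (Natterer, 2001; see Hägg, 2026, for general convex domains). Uniqueness returns when a sub-region is known (Ye *et al*., 2007; Courdurier *et al*., 2008). Yu and Wang (2009) showed that no such sub-region is needed for a piecewise constant ROI, which TV minimization recovers exactly. Their argument was put on a rigorous basis by Han *et al*. (2009) and Yu *et al*. (2009), and extended to piecewise polynomials by Yang *et al*. (2010). Katsevich *et al*. (2012) proved stability against data errors when the image is polynomial on the ROI. Alaifari *et al*. (2016) proved stability for a truncated Hilbert transform under a TV bound. Kudo (2019) accommodated smooth features by imposing the piecewise constant model on a prescribed peripheral region only.

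All of the exact TV results rest on the fact that a smooth artifact cannot cancel a jump. However, Yu and Wang (2009) also observed that limited resolution destroys the piecewise constant property, and they listed this among the possible causes of their residual errors. Once an edge is blurred, however slightly, its whole contribution to the TV can be canceled by an artifact. The existing identities then bound the error only by a multiple of the TV of the image itself. Compressed sensing guarantees such as that of Needell and Ward (2013) need random measurements and do not apply. To our knowledge, it has not been asked how the error depends on the edge width, or whether it tends to zero with it.

In this paper we answer this question. The guiding idea is Logan's phenomenon: a band-limited function cannot put half of its $L^1$ norm on a thin set (Logan, 1965; Donoho and Logan, 1992). We show that bounded artifacts behave like band-limited functions on a hyperbolic plane. In the next section, we derive a general error bound, the exact exponential rate for edges inside the ROI, and the polynomial rate for edges that leave it obliquely. In the third section, we treat the error in the image values and inexact minimization. The last section discusses what remains open.

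## II. Theoretical Analysis

Let $\Omega$ be the unit disk, $B=\{|x|<a\}$ the ROI with $0<a<1$, and $b=\sqrt{1-a^2}$. An *artifact* is a bounded real function that vanishes outside $\Omega$ and has zero integral over almost every line meeting $B$. We write $TV(u)=|Du|(B)$, and $\nabla u$ for the absolutely continuous part of $Du$.

The true image $f$ vanishes outside $\Omega$ and satisfies $TV(f)<\infty$ and $|f|\le M_0$. Fix $M>M_0$. An image $u$ is *admissible* if $u-f$ is an artifact and $|u|\le M$. It is *competitive* if also $TV(u)\le TV(f)$. A *reconstruction* is an admissible image of least TV. Reconstructions exist by weak-* compactness and lower semicontinuity, and they are competitive. The letters $c$ and $C$ denote positive constants. The spectrum of a function is the support of its Fourier transform, in angular frequency.

We first introduce a coordinate adapted to the artifacts. Put

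$$h=\sqrt{1-|x|^2},\quad q=\sqrt{a^2-|x|^2},\quad \varrho=h+q,\quad Z=\frac{b(x_1+ix_2)}{q+ah}. \tag{1}$$

Then $Z$ maps $B$ diffeomorphically onto the unit disk. With $D=\big(b^2(1+|Z|^2)^2+4a^2|Z|^2\big)^{1/2}$, we have

$$x_1+ix_2=\frac{2aZ}{D},\qquad h=\frac{b(1+|Z|^2)}{D},\qquad q=\frac{ab(1-|Z|^2)}{D}. \tag{2}$$

Thus $x$ and $\varrho>0$ are real analytic functions of $Z$ on the closed disk. If $dZ$ denotes area in that disk, then

$$dx\asymp(1-|Z|)\,dZ,\qquad |\nabla_Z\phi|\le C|\nabla\phi|,\qquad |\nabla\phi|\,dx\le C|\nabla_Z\phi|\,dZ. \tag{3}$$

In particular, the norm $\|\phi\|_*=\sup_B(|\phi|+|\nabla_Z\phi|)$ dominates the $W^{1,1}(B)$ norm. We give $B$ the hyperbolic metric $2|dZ|/(1-|Z|^2)$, which in polar coordinates $(r,\varphi)$ is

$$b^2\left(\frac{a^2\,dr^2}{(a^2-r^2)^2(1-r^2)}+\frac{r^2d\varphi^2}{a^2-r^2}\right). \tag{4}$$

For $F(Z,Z')$ holomorphic on the unit bidisk, let $F_e$ and $F_o$ be its even and odd parts under $(Z,Z')\mapsto(-Z,-Z')$. Define on $B$

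$$LF=\varrho^{-3}F_e(Z,\bar Z)+\varrho^{-2}F_o(Z,\bar Z). \tag{5}$$

### Lemma 2.1

(a) Every artifact $g$ equals $LF$ in $B$ for some $F=\sum c_{jk}Z^jZ'^k$ with $|c_{jk}|\le C\|g\|_\infty$.

(b) If $F$ is holomorphic on the bidisk and continuous on its closure, then $\operatorname{Re}LF$ is the restriction of an artifact $g$ with $\|g\|_\infty\le C\sup|F|$.

(c) Every element of $W^{1,1}(B)$ is a limit of artifacts in that space.

**Proof**—We begin with (b). After symmetrizing, we may assume $\overline{F(Z,Z')}=F(\bar Z',\bar Z)$. Take a line $x=x_0+\zeta e$ with $|e|=1$, $x_0\perp e$ and $|x_0|<a$. Continue $h$ and $q$ to $\operatorname{Im}\zeta>0$ as principal square roots. Neither $\varrho$ nor $q+ah$ vanishes on the closed half-plane, and both grow like $|\zeta|$.

Define $Z$ by Eq. (1), and $Z'=b(x_1-ix_2)/(q+ah)$. For real $\zeta$ we have $|Z|=|Z'|\le1$, because $|q+ah|\ge b|x|$. By the maximum principle, $(Z,Z')$ lies in the bidisk for $\operatorname{Im}\zeta>0$. Hence

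$$G(\zeta)=\varrho^{-3}F_e(Z,Z')+\varrho^{-2}F_o(Z,Z')$$

is holomorphic, continuous up to the real axis, and $O(|\zeta|^{-2})$. Its integral over the real axis is therefore zero.

At real points with $|x|\ge1$, $\varrho$ is imaginary and $Z'=-\bar Z$. There $F_e$ is real and $F_o$ is imaginary, so $\operatorname{Re}G=0$. At real points with $a<|x|<1$, the choice of line affects only the sign of the imaginary number $q$, and a change of this sign conjugates $G$. Thus $g=\operatorname{Re}G$ is a well-defined artifact. It obeys the stated bound because $|\varrho|\ge b$ on $\Omega$.

For (a), suppose first that $g$ is smooth. Its even and odd parts are artifacts, so we may treat them separately. Let $m=3$ in the even case and $m=2$ in the odd case. On the diameter $x=\zeta e$, set

$$G(\zeta)=\frac1{\pi i}\int\frac{g(te)}{t-\zeta}\,dt,\qquad \operatorname{Im}\zeta>0 .$$

The Hilbert transform of $g$ along a line, evaluated at $x$, is a backprojection of the differentiated data of the lines through $x$ (Noo *et al*., 2004). It therefore vanishes in $B$, and $G(\zeta)=g(\zeta e)$ on $(-a,a)$. The zero line integral and the parity give $G=O(|\zeta|^{-m})$. Thus $\Psi=\varrho^mG$ is continuous on the closed half-plane, including infinity. The parity also gives $\Psi(-\zeta)=\Psi(\zeta)$ for real $|\zeta|\ge1$.

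The variable $z=b\zeta/(q+ah)$ satisfies $2z/(1+z^2)=b\zeta/(ah)$. It maps the half-plane conformally onto the upper half-disk with a slit on the imaginary axis. Real points $\pm\zeta$ with $|\zeta|\ge1$ go to the same point of the slit, and those with $a\le|\zeta|\le1$ go to the semicircle. So $\Psi$ is continuous across the slit. By Morera's theorem and reflection, $\Psi=\sum A_n(e)z^n$ in the unit disk, with

$$|A_n(e)|\le\frac1\pi\int_{a<|t|<1}|\Psi(t)|\,|z'(t)|\,dt\le C\|g\|_\infty .$$

Here we used Hölder's inequality, the bound $|z'|\le C/|hq|\in L^{3/2}$, and the boundedness of the Hilbert transform on $L^3$.

We finish as in Forelli (1977). Since $\varrho^mg$ is a smooth function of $Z=ze$, the term $A_n(e)z^n$ is its homogeneous Taylor polynomial $\sum_{j+k=n}c_{jk}Z^j\bar Z^k$. The $c_{jk}$ are Fourier coefficients of $A_n$, which proves the bound.

For a general $g$, mollify at scale $\delta$ and shrink by the factor $1+\delta$. This gives smooth artifacts for the radii $(a-\delta)/(1+\delta)$. Their coefficients are uniformly bounded, and we pass to a subsequential limit.

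For (c), let $\phi\in C^\infty(\bar B)$. By Eq. (2), $\varrho^3\phi_e+\varrho^2\phi_o$ is smooth in $Z$ on the closed disk. Approximate it in $\|\cdot\|_*$ by polynomials and apply (b). ∎

Part (c) explains the role of $M$. Without the bound, the infimum of the TV would be zero for every image in $W^{1,1}(B)$.

By Eq. (2), $\nabla_Z\log\varrho$ is rational and has no poles on the closed disk. Clearing its denominator in Eq. (5) gives the following consequence of (a). For each parity there is a fixed positive function $w$, analytic on the closed disk, such that for every artifact $g$ of that parity each component $H$ of $w\nabla_Zg$ extends holomorphically to the bidisk, with

$$|H(Z,Z')|\le C\|g\|_\infty\,\varsigma^{-3}\qquad\text{for } |Z|,|Z'|\le1-\varsigma. \tag{6}$$

### Theorem 2.1

There are $c,C>0$, depending only on $a$, with the following property. Let $0<\varsigma\le1$ and $0<r\le c\varsigma$. Let $S\subset B$ be a measurable set on which $|Z|\le1-\varsigma$, and suppose that $Z(S)$ fills at most a fraction $c$ of every square of side $r$. Then every competitive $u$ satisfies

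$$TV(u-f)\le4\int_{B\setminus S}|\nabla f|\,dx+CM\varsigma^{-3}e^{-c\varsigma/r}. \tag{7}$$

**Proof**—Put $g=u-f$ and $E=TV(g)<\infty$. Since $g$ is smooth in $B$, it does not change the singular part of $Df$. Hence $\int_B|\nabla f+\nabla g|\le\int_B|\nabla f|$, and the triangle inequality gives

$$E\le2\int_S|\nabla g|+2\int_{B\setminus S}|\nabla f|. \tag{8}$$

Let $V$ be $\nabla g$ times the Jacobian of $Z\mapsto x$, so that $\int|V|\,dZ=E$. It equals $\nabla_Zg$ multiplied by an analytic matrix. By Eq. (6), $V$ extends holomorphically in the two real coordinates of $Z$ to a polydisk of radius $2l\asymp\varsigma$ around any $Z_0\in Z(S)$. There it is bounded by $CM\varsigma^{-3}$. On the real square of half-side $l$, its Taylor polynomial of degree $N=\lfloor l/r\rfloor$ in each variable has error at most $CM\varsigma^{-3}2^{-N}$.

Every polynomial $p$ of degree at most $N$ satisfies

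$$|p(0)|\le C\int_{-1}^1N(1+N|t|)^{-2}|p(t)|\,dt .$$

To see this, reproduce $p(\sin\theta)\cos\theta$ at $\theta=0$ with a de la Vallée Poussin kernel. Applying the inequality in both variables gives

$$|V(Z_0)|\le C\int\kappa(Z-Z_0)|V(Z)|\,dZ+CM\varsigma^{-3}e^{-c\varsigma/r},$$

where $\kappa(X+iY)=r^{-2}(1+|X|/r)^{-2}(1+|Y|/r)^{-2}$. The integral of any translate of $\kappa$ over $Z(S)$ is at most a constant times the filling fraction. If that fraction is small enough, integration over $Z_0$ yields $\int_S|\nabla g|\le E/4+CM\varsigma^{-3}e^{-c\varsigma/r}$. Now use Eq. (8). ∎

Two special cases are worth noting. Suppose that $\nabla f$ vanishes off a set $S$ contained in a fixed compact subset of $B$. Then $TV(u-f)\le Ce^{-c/\sqrt{|S|}}$ for small $|S|$, whatever the shape of $S$. If $S$ is the ε-neighborhood of finitely many fixed smooth arcs, with corners and junctions allowed, the bound improves to $Ce^{-c/\varepsilon}$.

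Next, we look for the exact rate. Let $\Gamma\subset\Omega$ be a nonempty finite union of disjoint smooth simple closed curves, each with a chosen unit normal $\nu$. Near $\Gamma$, let $d$ be the signed Euclidean distance, so that $\nu=\nabla d$. Put $S_\varepsilon=\{x\in B:|d|<\varepsilon/2\}$.

We consider true images $f_\varepsilon$, Lipschitz in $B$ and with $M_0$ independent of ε, such that $\nabla f_\varepsilon=0$ in $B\setminus S_\varepsilon$. In $S_\varepsilon$ we assume $\nabla f_\varepsilon=|\nabla f_\varepsilon|n_\varepsilon$ with $|n_\varepsilon|=1$ and

$$|n_\varepsilon-\nu|\le C\varepsilon,\qquad |\nabla f_\varepsilon|\le C/\varepsilon,\qquad |\nabla f_\varepsilon|\ge c_\theta/\varepsilon\ \text{ on }S_{\theta\varepsilon}\text{ for each }\theta<1. \tag{9}$$

For example, take a piecewise constant image that jumps upward across $\Gamma$ in the direction $\nu$. Convolve it with $\varepsilon^{-2}k(x/\varepsilon)$, where $k\ge0$ is continuous and positive exactly on $\{|x|<1/2\}$. The result satisfies Eq. (9). Outside $B$, the image $f_\varepsilon$ is arbitrary apart from its bound and support.

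Let $1/\omega$ be the hyperbolic length of the differential of $d$. By Eq. (4),

$$\omega(x)=\frac{ab}{\sqrt{(a^2-|x|^2)\big(a^2-(1+a^2-|x|^2)(x\cdot\nu)^2\big)}}. \tag{10}$$

To first order, $\varepsilon\omega$ is the hyperbolic width of the blurred edge. For $\Gamma\subset B$ we define

$$W=\max\left\{\tfrac12\max_\Gamma\omega,\ \ \sup_v\frac{\int_\Gamma\omega\,[v]_+\,d\ell}{TV(v)}\right\}. \tag{11}$$

Here $v$ runs over the nonconstant functions in $BV(B)$, $[v]$ is the jump of $v$ in the direction $\nu$, and $\ell$ is Euclidean arc length. Clearly $\frac12\max\omega\le W\le\max\omega$.

The next two lemmas show that the frequency $\Lambda$ in the ROI costs a factor $e^{\pi\Lambda/2}$ in the size of an artifact.

### Lemma 2.2

Let $\Gamma\subset B$, and let $A$ be smooth, real and compactly supported near $\Gamma$. Let $P$ be a real function whose derivative $p$ is integrable with spectrum in $[-\tau,\tau]$. If $\tau<\lambda\omega$ on the support of $A$, then there are artifacts $g_\varepsilon$ with

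$$\|g_\varepsilon-AP(d/\varepsilon)\|_*=O(\varepsilon^2),\qquad \|g_\varepsilon\|_\infty\le Ce^{\pi\lambda/(2\varepsilon)}.$$

**Proof**—It suffices to approximate $\psi=AP(d/\varepsilon)$ in this way by $F(Z,\bar Z)$, with $F$ as in Lemma 2.1(b) and $\sup|F|\le Ce^{\pi\lambda/(2\varepsilon)}$. Indeed, we can do so for the amplitudes $\varrho^3A$ and $\varrho^2A$. We then add the even part of the first approximant to the odd part of the second, and apply $\operatorname{Re}L$.

By a partition of unity, we may assume that $A$ is supported close to a point $x_0$. Choose a disk automorphism $m$ that sends $Z(x_0)$ to $0$ and makes the gradient of $d$ horizontal there. Put $Y=m(Z)$ and $Y'=\overline{m(\bar Z')}$. For $k<1$ close to $1$, define

$$y_1=\frac2k\operatorname{artanh}\frac{k(Y+Y')}{2},\qquad y_2=\frac2k\operatorname{artanh}\frac{k(Y-Y')}{2i}.$$

These functions are holomorphic near the closed bidisk, where $|\operatorname{Im}y_j|\le\pi/(2k)$. For $Z'=\bar Z$ they are global real coordinates on $B$, orthonormal at $x_0$.

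Write $|\cdot|_1$ for the $\ell_1$ norm on $\mathbb R^2$. Since $|\nabla_yd(x_0)|_1=1/\omega(x_0)$, we can arrange that $\tau|\nabla_yd|_1\le\lambda_1<\lambda_2<k\lambda$ on the support of $A$.

The identity $P(t)=P(0)+t\int_0^1p(st)\,ds$ expresses $\psi$ as a superposition of the functions $Ae^{i\xi d/\varepsilon}$ and $Ad\,e^{i\xi d/\varepsilon}$, with $|\xi|\le\tau$ and total weight $O(1/\varepsilon)$. Repeated integration by parts shows that the Fourier transform of $\psi$ in $y$ is $O(\varepsilon^{-1}|\eta|^{-N})$ on $|\eta|_1\ge\lambda_2/\varepsilon$, for every $N$. Hence

$$F=(2\pi)^{-2}\int_{|\eta|_1<\lambda_2/\varepsilon}\hat\psi(\eta)e^{i\eta\cdot y}\,d\eta$$

has the required accuracy. On the closed bidisk, $|F|\le C\varepsilon^{-2}e^{\pi\lambda_2/(2k\varepsilon)}$. ∎

Given a hyperbolic geodesic, its Fermi coordinates $(\sigma,t)$ are global coordinates on $B$ in which the metric is $dt^2+\cosh^2t\,d\sigma^2$.

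### Lemma 2.3

Let $g_\varepsilon$ be artifacts with $TV(g_\varepsilon)\le1$ and $\|g_\varepsilon\|_\infty\le Ce^{\pi\lambda_0/(2\varepsilon)}$, and let $\lambda>\lambda_0$. Fix Fermi coordinates and a continuous vector field $X$ with compact support in $B$. Then

$$X\cdot\nabla g_\varepsilon=V_\varepsilon+o(1)\quad\text{in }L^1(d\sigma\,dt),$$

where each $V_\varepsilon(\sigma,\cdot)$ is integrable with spectrum in $[-\lambda/\varepsilon,\lambda/\varepsilon]$.

**Proof**—We may restrict $\sigma$ to a compact interval. Split $g_\varepsilon$ into its even and odd parts. Then $X\cdot\nabla g_\varepsilon$ is a sum of four terms $\chi K$. Here $\chi$ is continuous, compactly supported and independent of ε, and $K=e^{-t^2}H$ with $H$ as in Eq. (6). By Eq. (3), $K$ is bounded in $L^1(d\sigma\,dt)$ uniformly in ε.

Each curve $\sigma=\text{const}$ has the form $Z=m_\sigma(\tanh(t/2))$ for a disk automorphism $m_\sigma$. Choose $\beta<\pi/2$ and $\lambda_1<\lambda_2<\lambda$ with $\beta\lambda_1>\pi\lambda_0/2$. For $|\operatorname{Im}t|\le\beta$, the continuations of $Z$ and $\bar Z$ both have modulus at most $1-ce^{-|\operatorname{Re}t|}$.

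By Eq. (6) and a shift of contour, the Fourier transform of $K$ in $t$ and its first two derivatives are $O(\|g_\varepsilon\|_\infty e^{-\beta|\xi|})$. A smooth cutoff between the frequencies $\lambda_1/\varepsilon$ and $\lambda_2/\varepsilon$ therefore changes $K$ by $o(1)$ in $L^1$. Convolution in $t$ with a Fejér kernel of bandwidth $(\lambda-\lambda_2)/\varepsilon$ changes $\chi$ by $o(1)$ uniformly. The product of the two modified factors has the required spectrum. ∎

For the lower bounds, we need to know how a perturbation changes the TV. Given $\theta<1$, put

$$\Phi_\varepsilon(\phi)=\int_{B\setminus S_{\theta\varepsilon}}|\nabla\phi|-\int_{S_{\theta\varepsilon}}n_\varepsilon\cdot\nabla\phi .$$

This functional is subadditive in $\nabla\phi$ and bounded by $TV(\phi)$. For vectors $X\neq0$ and $Y$, the quantity $|X-Y|-|X|+X\cdot Y/|X|$ is at most $\min\{2|Y|,|Y|^2/(2|X|)\}$. It is therefore at most $|Y|^{3/2}|X|^{-1/2}$. By Eq. (9), for $s>0$,

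$$TV(f_\varepsilon-s\phi)\le TV(f_\varepsilon)+s\Phi_\varepsilon(\phi)+C_\theta s^{3/2}\varepsilon^{1/2}\int_{S_{\theta\varepsilon}}|\nabla\phi|^{3/2}. \tag{12}$$

### Theorem 2.2

Suppose that $\Gamma$ lies in $B$ and contains no line segment. For any reconstructions $u_\varepsilon$ of images $f_\varepsilon$ as in Eq. (9),

$$\lim_{\varepsilon\to0}\varepsilon\log TV(u_\varepsilon-f_\varepsilon)=-\frac{\pi^2}{2W}. \tag{13}$$

The upper bound holds uniformly over all competitive images.

**Proof**—*Upper bound.* Take $0<\lambda_0<\lambda<\lambda'<\pi/W$. Suppose that, along a sequence $\varepsilon\to0$, some competitive images satisfy $E_\varepsilon=TV(u_\varepsilon-f_\varepsilon)>e^{-\pi\lambda_0/(2\varepsilon)}$. Then Lemma 2.3 applies to $g_\varepsilon=(f_\varepsilon-u_\varepsilon)/E_\varepsilon$.

Competitiveness and convexity give $\int_{B\setminus S_\varepsilon}|\nabla g_\varepsilon|\le\int_{S_\varepsilon}n_\varepsilon\cdot\nabla g_\varepsilon$. Hence the nonnegative function

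$$e_\varepsilon=(|\nabla g_\varepsilon|+\nu\cdot\nabla g_\varepsilon)1_{S_\varepsilon}$$

has integral at least $1-C\varepsilon$. Pass to a subsequence along which the following limits exist:

- $g_\varepsilon$ minus its mean converges in $L^1(B)$ to some $v\in BV(B)$;
- $|\nabla g_\varepsilon|\,dx$ converges weakly to a probability measure $\mu\ge|Dv|$ on $\bar B$;
- $e_\varepsilon\,dx$ converges weakly to a measure $\alpha$ on $\Gamma$, with $\alpha(\Gamma)\ge1$.

Since $e_\varepsilon\le|\nabla g_\varepsilon|+\nu\cdot\nabla g_\varepsilon$ near $\Gamma$, we have

$$\alpha\le\mu+[v]\ell\quad\text{on }\Gamma. \tag{14}$$

We improve this by using the bandwidth. Fix $x_0\in\Gamma$, and take Fermi coordinates about the geodesic tangent to $\Gamma$ at $x_0$. Locally $\Gamma$ is a graph $t=\gamma(\sigma)$, and $|\partial_td(x_0)|=1/\omega(x_0)$. Let $T=2\pi/\lambda'$. By Eq. (11), $\omega(x_0)<T$, so we can choose $\vartheta$ with $\omega(x_0)/T<\vartheta<1$. In a small coordinate rectangle $U$ around $x_0$, the set $S_\varepsilon$ lies within $|t-\gamma(\sigma)|<\varepsilon\vartheta T/2$.

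Let $Q$ be the $T$-periodic function equal to $1$ for $|t|<\vartheta T/2$ and to $-1$ on the rest of the period. Put $Q_\varepsilon=Q((t-\gamma(\sigma))/\varepsilon)$. In $U$,

$$e_\varepsilon+(|\nabla g_\varepsilon|-\nu\cdot\nabla g_\varepsilon)1_{\{Q_\varepsilon=-1\}}\le|\nabla g_\varepsilon|+Q_\varepsilon\,\nu\cdot\nabla g_\varepsilon. \tag{15}$$

As a function of $t$, $Q_\varepsilon-(2\vartheta-1)$ contains only nonzero multiples of the frequency $\lambda'/\varepsilon$. It therefore annihilates the functions $V_\varepsilon$ of Lemma 2.3. Absorbing a test function and the area density into $X$, we obtain

$$Q_\varepsilon\,\nu\cdot\nabla g_\varepsilon\rightharpoonup(2\vartheta-1)\,\nu\cdot Dv\quad\text{in }U. \tag{16}$$

Thus $\alpha\le\mu+(2\vartheta-1)[v]\ell$ on $\Gamma\cap U$. Letting $\vartheta$ decrease to $\omega(x_0)/T$ and covering $\Gamma$ by such neighborhoods, we find

$$\alpha\le\mu+(\lambda'\omega/\pi-1)[v]\ell\quad\text{on }\Gamma. \tag{17}$$

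Use Eq. (17) where $[v]>0$ and Eq. (14) elsewhere. This gives

$$1\le\mu(\Gamma)+\frac{\lambda'}\pi\int_\Gamma\omega[v]_+\,d\ell-\int_\Gamma|[v]|\,d\ell .$$

Since $1-\mu(\Gamma)\ge|Dv|(B\setminus\Gamma)$, it follows that $TV(v)\le(\lambda'W/\pi)TV(v)$. Hence $Dv=0$. Eq. (14) and the total masses now force $\alpha=\mu$.

Take $x_0$ in the support of $\mu$. By Eqs. (15) and (16), the second term on the left of Eq. (15) tends weakly to zero in $U$. So does $1_{\{Q_\varepsilon=-1\}}\nu\cdot\nabla g_\varepsilon$, by Eq. (16). Consequently $1_{\{Q_\varepsilon=-1\}}|\nabla g_\varepsilon|$ tends to zero in $L^1_{loc}(U)$.

We now use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). For a periodic set $I$ of positive measure, it states that $\|V\|_{L^1(\mathbb R)}\le C\|V\|_{L^1(I)}$ for all integrable $V$ with spectrum in $[-\lambda,\lambda]$. Apply it for each $\sigma$ with $I=\{Q=-1\}$, after rescaling and translating. By Lemma 2.3, $\nabla g_\varepsilon\to0$ in $L^1_{loc}(U)$. This contradicts the choice of $x_0$ and proves the upper bound.

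*Lower bound.* Let $\lambda>\pi/W$. We shall find $\theta<1$ and artifacts $g_\varepsilon$, uniformly bounded on $B$, such that

$$\Phi_\varepsilon(g_\varepsilon)\le-c\varepsilon,\qquad\sup_{S_\varepsilon}|\nabla g_\varepsilon|\le C/\varepsilon,\qquad\|g_\varepsilon\|_\infty\le Ce^{\pi\lambda/(2\varepsilon)}. \tag{18}$$

For $s=c_1e^{-\pi\lambda/(2\varepsilon)}$ with $c_1$ small, $f_\varepsilon-sg_\varepsilon$ is then admissible, and Eq. (12) gives

$$TV(f_\varepsilon-sg_\varepsilon)\le TV(f_\varepsilon)-cs\varepsilon/2. \tag{19}$$

Hence $TV(u_\varepsilon-f_\varepsilon)\ge TV(f_\varepsilon)-TV(u_\varepsilon)\ge cs\varepsilon/2$, which is the desired bound. There are two cases, one for each entry in Eq. (11).

*Case 1: $\lambda\omega(x_0)>2\pi$ for some $x_0\in\Gamma$.* Here the artifact moves the edge locally so as to shorten it. Since $\Gamma$ contains no segment, we may assume that the curvature $\Delta d(x_0)$ is nonzero.

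Choose $2\pi<\tau<\lambda\omega(x_0)$. There is an even real Schwartz function $\psi$ with spectrum in $[-\tau/2,\tau/2]$, $\int\psi^2=1$ and $m=\int t^2\psi^2<1/4$. Indeed, taking $\hat\psi$ close to $\cos(\pi\xi/\tau)$ on that interval makes $m$ close to $(\pi/\tau)^2$. Choose $\theta<1$ with $m<\theta^2/4$, and set

$$t_1=\pm\theta/2,\qquad t_2=-m/t_1,\qquad p=(t-t_1)(t-t_2)\psi^2 .$$

This is a variant of a construction of Logan (1983). We have $\int p=0$, and $p>0$ almost everywhere on $|t|>\theta/2$. The Schwartz primitive $P$ of $p$ has integral $(t_1+t_2)m$, which has the sign of $t_1$.

Let $A\ge0$ be a smooth bump supported near $x_0$, with $A(x_0)>0$. For $\phi=AP(d/\varepsilon)$,

$$\Phi_\varepsilon(\phi)=\int_{B\setminus S_{\theta\varepsilon}}(|\nabla\phi|-\nu\cdot\nabla\phi)+\int_B\phi\,\Delta d-\int_{S_{\theta\varepsilon}}(n_\varepsilon-\nu)\cdot\nabla\phi ,$$

and $\nabla\phi=\varepsilon^{-1}Ap\,\nu+P\nabla A$. The last integral is $O(\varepsilon^2)$, because $1-n_\varepsilon\cdot\nu=O(\varepsilon^2)$.

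In the first integral, use as variables the nearest point on $\Gamma$ and $t=d/\varepsilon$. The integrand is at most $2|P(t)||\nabla A|$. It tends to zero almost everywhere: where $Ap>0$ the normal term dominates, and where $A=0$ we also have $\nabla A=0$. So this integral is $o(\varepsilon)$.

The middle integral equals $\varepsilon\int P\,dt\int_\Gamma A\,\Delta d\,d\ell+o(\varepsilon)$. A suitable sign of $t_1$ makes it at most $-c\varepsilon$. Lemma 2.2 now gives Eq. (18).

*Case 2: $\lambda\omega\le2\pi$ on $\Gamma$.* Here the artifact changes the contrast of whole sub-regions. By Eq. (11), some $v$ satisfies $\lambda\int_\Gamma\omega[v]_+>\pi TV(v)$. We may assume that $v$ is smooth on the closure of each component of $B\setminus\Gamma$. This is because such functions are dense for strict convergence on each component, and traces are continuous for that convergence (Ambrosio *et al*., 2000, Theorem 3.88).

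For $0<\tau<2\pi$, define

$$p_\tau(t)=\frac{\cos\tau t-\cos(\tau/2)}{2\pi\sin(\tau/2)\,(1/4-t^2)}=\frac1{2\pi\sin(\tau/2)}\int_{-\tau}^{\tau}\sin\frac{\tau-|\xi|}2\,e^{i\xi t}\,d\xi .$$

This function has integral one. Pair it with the square wave $\operatorname{sgn}(\cos\tau t-\cos(\tau/2))$, which has mean $\tau/\pi-1$ and fundamental frequency $\tau$. The result is

$$\int_{|t|>1/2}|p_\tau|-\int_{|t|<1/2}p_\tau=1-\frac\tau\pi. \tag{20}$$

Write $[v]=J_0+\dots+J_n$, where $J_i=\chi_i[v]$ for $i\ge1$. The $\chi_i\ge0$ are smooth, supported in short arcs on which $[v]>0$, and satisfy $\sum\chi_i\le1$. We can choose them, together with positive numbers $\tau_i$, so that $\tau_i<\lambda\omega$ on the support of $J_i$ and

$$\sum_{i\ge1}\tau_i\int_\Gamma J_i\,d\ell>\pi\,TV(v).$$

For $i\ge1$ let $P_i(t)=\int_{-\infty}^tp_{\tau_i}$. Define $P_0$ in the same way from a Fejér kernel of bandwidth $\tau_0<\lambda\min_\Gamma\omega$. Extend each $J_i$ to a smooth function $A_i$ supported where $\tau_i<\lambda\omega$. Then $v_0=v-1_{\{d>0\}}\sum A_i$ belongs to $W^{1,1}(B)$. Put

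$$\phi_\varepsilon=v_0+\sum_{i\ge0}A_iP_i(d/\varepsilon).$$

Apart from the terms $\varepsilon^{-1}A_iP_i'(d/\varepsilon)\nu$, the gradient of $\phi_\varepsilon$ converges in $L^1$ to $\nabla v$. By subadditivity and Eq. (20),

$$\limsup_{\theta\to1}\limsup_{\varepsilon\to0}\Phi_\varepsilon(\phi_\varepsilon)\le\int_B|\nabla v|+\int_\Gamma|J_0|+\sum_{i\ge1}\Big(1-\frac{\tau_i}\pi\Big)\int_\Gamma J_i=TV(v)-\sum_{i\ge1}\frac{\tau_i}\pi\int_\Gamma J_i<0 .$$

Fix $\theta$ close to $1$. Replace $v_0$ by a fixed nearby artifact from Lemma 2.1(c), and the other terms by the artifacts of Lemma 2.2. This gives Eq. (18). ∎

The constant is explicit for a circularly symmetric image. On a circle of radius $r$ centered at the origin, $\omega$ is constant and increases with $r$. Taking for $v$ plus or minus the indicator of the largest disk shows that $W$ is the value of $\omega$ on the outermost edge. If that edge has radius $r$, then

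$$\lim_{\varepsilon\to0}\varepsilon\log TV(u_\varepsilon-f_\varepsilon)=-\frac{\pi^2(a^2-r^2)\sqrt{1-r^2}}{2a\sqrt{1-a^2}}. \tag{21}$$

This rate degenerates as the edge approaches the boundary of the ROI. Sharp edges may cross that boundary without harm, but blurred edges behave differently.

### Theorem 2.3

Suppose that $\Gamma$ meets $\partial B$, always transversally, and at least once not at a right angle. For small ε, any reconstructions of images $f_\varepsilon$ as in Eq. (9) satisfy

$$c\,\varepsilon^2\le TV(u_\varepsilon-f_\varepsilon)\le C\varepsilon^2\log^2(1/\varepsilon). \tag{22}$$

**Proof**—By transversality, $d$ as a function of $Z$ has nonzero gradient on its zero set in the closed disk. So $Z(S_\varepsilon)$ fills a fraction $O(\varepsilon/r)$ of any square of small side $r$. Apply Theorem 2.1 with

$$r=K_1\varepsilon,\qquad\varsigma=K_2\varepsilon\log(1/\varepsilon),\qquad S=S_\varepsilon\cap\{|Z|\le1-\varsigma\},$$

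choosing first $K_1$ and then $K_2$ large. The second term in Eq. (7) is $O(\varepsilon^2)$. By Eq. (3), $S_\varepsilon\setminus S$ has area $O(\varepsilon\varsigma^2)$, so the first term is $O(\varsigma^2)$. This proves the upper bound.

For the lower bound, rotate so that an oblique crossing is at $x_0=(a,0)$. Then the first component $\nu_1$ of $\nu(x_0)$ is nonzero. Let $N=K/\varepsilon$, with $K$ to be fixed, and put

$$F=(1+N(1-Z))^{-2}(1+N(1-Z'))^{-2},\qquad\psi=F(Z,\bar Z).$$

On the closed bidisk $|F|\le1$. Hence $g=L(b^3F_e+b^2F_o)$ extends to an artifact with $\|g\|_\infty\le C$.

With $R=1+N|Z-1|$, we have $\psi\le CR^{-4}$ and $|\nabla_Z\psi|\le CNR^{-5}$. Also, $b/\varrho-1=O(1-|Z|)$. Eq. (3) then gives

$$TV(g-\psi)\le CN^{-2},\qquad TV(\psi)\le CN^{-1},\qquad\int_B|\nabla\psi|^{3/2}\le C .$$

The region $|Z-1|<c\varepsilon$ lies in $S_{\varepsilon/2}$, and there $n_\varepsilon=\nu(x_0)+O(\varepsilon)$. Outside this region, the integral of $|\nabla\psi|$ is at most $CK^{-3}/N$. By the divergence theorem,

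$$\nu(x_0)\cdot\int_B\nabla\psi=\frac{\pi a\nu_1+o(1)}{2N}.$$

Take $\theta=1/2$, and multiply $\psi$ and $g$ by the sign of $\nu_1$. For a large fixed $K$ we obtain $\Phi_\varepsilon(\psi)\le-c\varepsilon$. By Eq. (12),

$$TV(f_\varepsilon-sg)\le TV(f_\varepsilon)-cs\varepsilon+Cs^{3/2}\varepsilon^{1/2}+Cs\varepsilon^2 .$$

If $s$ is a small multiple of ε, this image is admissible and lowers the TV by at least a constant times $\varepsilon^2$. The lower bound follows as after Eq. (19). ∎

## III. Algorithmic Implications

An iterative method usually stops before it reaches a minimizer. If an admissible image satisfies $TV(u)\le TV(f)+\delta$, the proof of Theorem 2.1 gives Eq. (7) with $2\delta$ added on the right. However, the TV does not see a constant shift, which matters for CT numbers. We control this shift by the two-constants method, familiar from stability estimates for the truncated Hilbert transform (Courdurier *et al*., 2008).

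### Lemma 3.1

For every $0<\gamma<\frac2\pi\arcsin a$, all artifacts satisfy $\|g\|_{L^2(B)}\le C_\gamma TV(g)^\gamma\|g\|_\infty^{1-\gamma}$.

**Proof**—We may assume $\|g\|_\infty=1$ and $E=TV(g)\le1$. By the Poincaré inequality, $g$ is within $CE$ in $L^2(B)$ of its mean $\bar g$ over $B$.

Mollify $g$ at a small fixed scale $\delta$, average over rotations, and restrict to a diameter. This gives a smooth function $v$ supported in $I=[-1-\delta,1+\delta]$, with bounded derivatives and $|v(0)-\bar g|\le C_\delta E$. On $I'=(-a+\delta,a-\delta)$, its Hilbert transform vanishes and $|v'|\le C_\delta E$.

Let $G(\zeta)=(\pi i)^{-1}\int v(t)(t-\zeta)^{-1}dt$. Both $G'$ and $\zeta^2G'$ are bounded by $C_\delta$ on the Riemann sphere slit along $I$. On both sides of $I'$ they are bounded by $C_\delta E$. With $a'=(a-\delta)/(1+\delta)$, the harmonic measure of $I'$ at the point $i(1+\delta)y$, $y>0$, is

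$$\frac2\pi\arctan\frac{a'\sqrt{1+y^2}}{y\sqrt{1-a'^2}}\ge\frac2\pi\arcsin a' .$$

For small $\delta$ this exceeds $\gamma$. The two-constants theorem gives $|G'(iy)|\le CE^\gamma/(1+y^2)$. Integrating from $G(+i0)=v(0)$ to $G(\infty)=0$ completes the proof. ∎

### Theorem 3.1

Under the assumptions of Theorem 2.2, with the supremum taken over all competitive images $u$,

$$\lim_{\varepsilon\to0}\varepsilon\log\sup_u\|u-f_\varepsilon\|_{L^2(B)}=-\frac{\pi\arcsin a}{W}. \tag{23}$$

**Proof**—The upper bound follows from Theorem 2.2 and Lemma 3.1.

For the lower bound, we construct an artifact that is almost constant on $B$. With $t=2\operatorname{artanh}|Z|$, Eq. (2) gives $\varrho=b\sqrt{(\cosh t+a)/(\cosh t-a)}$. So $K=\varrho^3-b^3$ is an even function of $t$, holomorphic and exponentially decaying in the strip $|\operatorname{Im}t|<\arccos a$.

Fix $0<\beta<\arccos a$. Let $K_\Lambda$ be obtained from $K$ by an even smooth cutoff between the frequencies $\Lambda$ and $\Lambda+1$. Shifting the contour as in Lemma 2.3, we get

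$$\|K-K_\Lambda\|_{W^{1,1}(\mathbb R)}\le Ce^{-\beta\Lambda},\qquad\sup_{|\operatorname{Im}t|\le\pi/2}|K_\Lambda|\le Ce^{(\pi/2-\beta)\Lambda}.$$

The entire function $K_\Lambda$ is even and tends to zero at both ends of the closed strip. Thus Lemma 2.1(b) applies to $F=b^3+K_\Lambda(2\operatorname{artanh}\sqrt{ZZ'})$. It gives an artifact $k$ with

$$TV(k)+\sup_B|k-1|\le Ce^{-\beta\Lambda},\qquad\|k\|_\infty\le Ce^{(\pi/2-\beta)\Lambda}.$$

Take $\lambda'>\lambda>\pi/W$ close together, $\Lambda=\lambda'/\varepsilon$ and $s'=c_1e^{-(\pi/2-\beta)\Lambda}$. With $s$ and $g_\varepsilon$ as in Eq. (19), the image $u=f_\varepsilon-sg_\varepsilon+s'k$ is admissible for small $c_1$. It is competitive because $s'TV(k)=o(s\varepsilon)$. Since $s=o(s')$, its $L^2$ error is at least $cs'$. Finally, let $\lambda'\to\pi/W$ and $\beta\to\arccos a$. ∎

By the Poincaré inequality, the error of any competitive image differs from a constant by $O(TV(u-f_\varepsilon))$ in $L^2(B)$. Thus the worst error in Eq. (23) is almost a pure shift of the CT numbers. As an illustration, take $a=0.6$, close to the geometry simulated by Yu and Wang (2009), and a centered circular edge of radius $0.3$. Then $W\approx1.86$. To leading order, the logarithms of the errors in Eqs. (13) and (23) are $-2.65/\varepsilon$ and $-1.08/\varepsilon$.

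## IV. Discussions and Conclusion

The rates in Eqs. (13) and (23) do not depend on the heights of the jumps, the edge profile, the exterior of the object, or the bound $M$. All upper bounds persist under additional constraints that the true image satisfies, such as nonnegativity. The lower bounds persist under nonnegativity if $f_\varepsilon$ is bounded below by a positive constant on $\Omega$.

The one-dimensional ingredients are classical. The duality between band-limited functions and square waves goes back to Logan (1965), and the bidisk is the standard complex extension of the hyperbolic plane (Akhiezer and Gindikin, 1990). They become applicable through Lemma 2.1, which links that extension to the compactly supported artifacts. The two-dimensional threshold in Eq. (11) also differs from what a single profile would suggest, since it is generally not given by the greatest width.

Several limitations remain. Our results concern continuous, noise-free data and the TV on the ROI, whereas the algorithm of Yu and Wang (2009) is discrete and works on the whole image. We have performed no numerical experiments. For corners and junctions we have only the upper bound of Theorem 2.1. Theorem 3.1 is sharp over competitive images, and we have not shown that the exact minimizer attains its rate. Likewise, the lower bound in Theorem 2.3 comes from a boundary layer and says nothing about the center of the ROI. The logarithm in that theorem comes from a simple cutoff, which suggests the following statement. We have not proved it.

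### Conjecture 4.1

Under the assumptions of Theorem 2.3, $TV(u_\varepsilon-f_\varepsilon)\le C\varepsilon^2$.

In conclusion, under the assumptions of Theorems 2.2 and 2.3, slightly blurred edges are never reconstructed exactly, but the error vanishes with the blur. It does so exponentially, at an exactly determined rate, when the ROI encloses the edges, and only polynomially when an edge leaves the ROI obliquely.
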